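# The order of the steps in alternating iterations for index one matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alternating iteration applies several splittings of one matrix in turn. With two splittings, their order has no effect on the spectral radius of the iteration matrix. With three or more, it can have one. We determine the size of this effect for $k$ proper G-regular splittings of a group monotone matrix of rank $r$. Reordering the steps multiplies the asymptotic rate of convergence by at most $\min\{k-1,\ k+1-\lceil k/r\rceil\}$, and reversing them multiplies it by at most $\min\{k,2r\}-1$. Both constants are best possible for all $k\ge2$ and $r\ge1$. In particular, the effect of reversal is bounded in terms of the rank alone. For unrestricted rank, we also characterize the spectral radii that finitely many schemes built from such splittings can have simultaneously. An example shows that the effect of the order is unbounded for proper G-weak regular splittings.

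## 1. Introduction

A real square matrix $A$ has *index at most one* if $\operatorname{rank}A=\operatorname{rank}A^2$. Exactly these matrices have a *group inverse* $A^\#$, the unique solution $X$ of $AXA=A$, $XAX=X$ and $AX=XA$. The matrix $A$ is *group monotone* if $A^\#$ exists and has non-negative entries. Monotone matrices, and in particular nonsingular $M$-matrices, are examples.

A splitting $A=U-V$ is *proper* [2] if $U$ and $A$ have the same range and the same null space. For the system $Ax=b$, it gives the scheme

$$x^{m+1}=U^\#Vx^m+U^\#b. \tag{1}$$

By a result of Wei [13], this scheme converges to $A^\#b$ from every starting vector exactly when the spectral radius $\rho(U^\#V)$ is less than one.

Given $k$ proper splittings $A=U_i-V_i$, one may take a step of (1) with each of them in turn. With $T_i=U_i^\#V_i$, the iteration matrix of this *alternating scheme* is a product such as $H=T_1T_2\cdots T_k$. Its *asymptotic rate of convergence* is $-\log\rho(H)$.

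Benzi and Szyld [1] proved that $\rho(T_1T_2)\le\min_i\rho(T_i)$ for regular splittings of a monotone matrix. Nandi, Sahoo and Mishra [7] introduced the three-step scheme for index one matrices. They proved the corresponding inequality for proper G-regular splittings of a group monotone matrix, under a range and null space condition. Shekhar and Sharma [10] compared three-step and two-step schemes for weak regular splittings of type II, under further assumptions.

The third step raises a question that does not arise for two. We always have $\rho(T_1T_2)=\rho(T_2T_1)$. However, $T_1T_2T_3$ and $T_3T_2T_1$ may have different spectral radii, although the two schemes cost the same. *How much can be lost by taking the steps in the wrong order?*

We answer this for proper G-regular splittings of a group monotone matrix of rank $r$. If a permutation $\sigma$ of $k\ge2$ steps has $a$ cyclic ascents, then

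$$\rho(T_{\sigma_1}\cdots T_{\sigma_k})\ \ge\ \rho(T_1\cdots T_k)^{\min\{k,(a+1)r\}-a}.$$

The exponent is best possible for every triple $(k,a,r)$ (Theorems 4.1 and 4.2). Thus a three-step scheme loses at most a factor $2$ in rate, and a scheme of any length loses at most a factor $2r-1$ when it is run backwards. For the same class of splittings, with the rank left free, Theorem 4.4 finds all relations among the spectral radii of finitely many alternating schemes. To our knowledge, these results are new for nonsingular matrices as well.

The ordering of the *unknowns* in Gauss–Seidel and SOR methods is a classical topic; see Varga [11] and, for Hermitian positive semidefinite systems, Oswald and Zhou [8]. Here the objects being ordered are arbitrary regular splittings. The closest earlier idea is the censoring inequality of Peres and Winkler [9], who compare update schedules of monotone spin systems by deleting updates. Theorem 3.2 is its linear counterpart. That argument does not involve the rank, for which we use volumes of truncated cones.

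Section 2 fixes notation and recalls the facts we need. Section 3 proves the auxiliary inequalities, and Section 4 contains the main results. Examples are given in Section 5 and closing remarks in Section 6.

## 2. Preliminaries

We write $R(B)$, $N(B)$ and $B^t$ for the range, null space and transpose of $B$, and $\|\cdot\|$ for the $\infty$-norm. Inequalities between matrices or vectors are entrywise. The unit vectors are $e_j$, and $E_{ij}=e_ie_j^t$.

### 2.1. Non-negative matrices

By Gelfand's formula, $\rho(B)=\lim_m\|B^m\|^{1/m}$. If $B\ge0$ and $f$ is a positive vector, it follows that $\rho(B)=\lim_m\|B^mf\|^{1/m}$.

**Theorem 2.1** ([12, Theorem 2.20], applied to $B^t$). *If $B\ge0$ is square, then $y^tB=\rho(B)y^t$ for some nonzero $y\ge0$.*

A *nonsingular $M$-matrix* is a matrix $cI-B$ with $B\ge0$ and $c>\rho(B)$.

**Theorem 2.2** ([3, Chapter 6]). *Let $A$ be a nonsingular $M$-matrix. If $U\ge A$ has non-positive off-diagonal entries, then $U^{-1}$ exists and $U^{-1}\ge0$.*

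Our extremal examples use the following matrices. Fix an integer $\ell\ge1$ and $0<q<1$. Identify $\mathbb R^\ell$ with the space of functions $f:\mathbb Z\to\mathbb R$ satisfying $f(s+\ell)=qf(s)$, through the coordinates $f(1),\dots,f(\ell)$. The shift $(Pf)(s)=f(s+1)$ satisfies $P\ge0$ and $P^\ell=qI$. Hence

$$A_{\ell,q}=I-P$$

is a nonsingular $M$-matrix, and $(A_{\ell,q}^{-1}f)(s)=\sum_{s'\ge s}f(s')$.

### 2.2. Proper splittings

**Theorem 2.3** ([7, Theorem 2.4]). *If $A^\#$ exists and $A=U-V$ is a proper splitting, then $U^\#$ exists and $UU^\#=U^\#U=AA^\#$.*

The matrix $AA^\#=A^\#A$ is the projector onto $R(A)$ along $N(A)$. It therefore acts as a two-sided identity on $U^\#$, $V$ and $U^\#V$.

**Definition 2.1** ([7]). A proper splitting $A=U-V$ with $U^\#\ge0$ is *proper G-regular* if $V\ge0$, and *proper G-weak regular* if $U^\#V\ge0$. For nonsingular $A$, these are the usual regular and weak regular splittings.

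**Theorem 2.4** ([7, Theorem 3.1]). *A proper G-regular splitting $A=U-V$ of a group monotone matrix satisfies $\rho(U^\#V)<1$.*

The next lemma turns nonsingular examples into singular ones of the same rank.

**Lemma 2.5.** *Let $F\in\mathbb R^{n\times r}$ and $G\in\mathbb R^{r\times n}$ be non-negative, with $GF=I$. The map $X\mapsto FXG$ takes regular splittings of a monotone matrix of order $r$ to proper G-regular splittings of a group monotone matrix of rank $r$. It preserves the spectral radius of every product of iteration matrices.*

*Proof.* The map is linear and multiplicative, and it preserves non-negativity and nonzero eigenvalues. If $X$ is nonsingular, then $FXG$ has range $R(F)$, null space $N(G)$ and group inverse $FX^{-1}G$. ∎

Such a pair exists for every $n\ge r$, for instance $G=F^t=[\,I\ \ 0\,]$.

## 3. Proper G-regular Splittings

In this section, $A=U_i-V_i$ $(1\le i\le k)$ are proper G-regular splittings of a group monotone matrix. They need not be distinct. Put $T_i=U_i^\#V_i\ge0$.

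For a nonempty word $w=w_1\cdots w_\ell$ in the letters $1,\dots,k$, let

$$H_w=T_{w_1}T_{w_2}\cdots T_{w_\ell}.$$

This is the iteration matrix of the scheme whose steps are read from right to left. We write $w^m$ for $m$ consecutive copies of $w$. We write $w\preceq u$ if $w$ can be obtained from $u$ by deleting letters.

**Lemma 3.1.** *Let $\mathcal C=\{A^\#z:z\ge0\}$.*

*(a) If $x\in\mathcal C$, then $T_ix\in\mathcal C$ and $0\le T_ix\le x$.*

*(b) If $w\preceq u$, then $0\le H_uA^\#\le H_wA^\#$.*

*Proof.* Substituting $V_i=U_i-A$ and using Theorem 2.3 gives the identity

$$T_iA^\#=A^\#-U_i^\#=A^\#V_iU_i^\#, \tag{2}$$

which also appears in [10]. Since $A^\#$, $U_i^\#$ and $V_iU_i^\#$ are non-negative, (a) follows.

For (b), it suffices to delete one letter. Let $u=v\,i\,v'$ and $w=vv'$, where an empty word has matrix $I$. The columns of $H_{v'}A^\#$ lie in $\mathcal C$, so $0\le T_iH_{v'}A^\#\le H_{v'}A^\#$. Now multiply on the left by $H_v\ge0$. ∎

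**Definition 3.1.** Suppose that every letter of $w$ occurs in $u$. Let $\nu_m$ be the least integer with $w^m\preceq u^{\nu_m}$, and put

$$\kappa(w,u)=\lim_{m\to\infty}\nu_m/m.$$

If some letter of $w$ does not occur in $u$, put $\kappa(w,u)=\infty$.

The limit exists because $\nu_m$ is subadditive. Comparing lengths gives $\kappa(w,u)>0$ and $\kappa(w,w)=1$. When $u=12\cdots k$, the number $\nu_m$ counts the maximal strictly increasing runs of $w^m$. Hence, with $w_{\ell+1}=w_1$,

$$\kappa(w,12\cdots k)=\#\{1\le j\le\ell:\ w_j\ge w_{j+1}\}. \tag{3}$$

**Theorem 3.2.** *For proper G-regular splittings of a group monotone matrix, $\rho(H_u)<1$ for every word $u$. Moreover,*

$$\rho(H_w)\ge\rho(H_u)^{\kappa(w,u)}\qquad\text{whenever }\kappa(w,u)<\infty.$$

*Proof.* Since $H_w^m=H_w^mA^\#A$, we have $\rho(H_w)=\lim_m\|H_w^mA^\#\|^{1/m}$. If $w\preceq u$, then $w^m\preceq u^m$, and Lemma 3.1(b) gives $\rho(H_u)\le\rho(H_w)$.

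In particular, $\rho(H_u)\le\rho(T_{u_1})<1$ by Theorem 2.4. Applied to $w^m\preceq u^{\nu_m}$, the same observation gives $\rho(H_u)^{\nu_m}\le\rho(H_w)^m$. Take $m$th roots and let $m\to\infty$. ∎

The rank will enter through the next lemma. Up to a constant factor, the volume in it is the Koecher–Vinberg characteristic function of a cone (see [5]). The estimate is of the same kind as Minkowski's bound on the asymmetry of a convex body (see [4]), and we claim no novelty for it.

**Lemma 3.3.** *Let $\mathcal K$ be a finitely generated convex cone whose span has dimension $d\ge1$. For a linear functional $\phi$ that is positive on $\mathcal K\setminus\{0\}$, let*

$$\mu(\phi)=\operatorname{vol}_d\{z\in\mathcal K:\phi(z)\le1\}\in(0,\infty).$$

*Then $\mu(c\phi)=c^{-d}\mu(\phi)$ for $c>0$. If $\psi$ is another such functional and $\psi\le\phi$ on $\mathcal K$, then*

$$\frac{\phi(x)}{\psi(x)}\le\frac{\mu(\psi)}{\mu(\phi)}\qquad\text{for all }x\in\mathcal K\setminus\{0\}.$$

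*Proof.* The first assertion follows by scaling. For the second, normalize $\psi(x)=1$, and put $c=\phi(x)\ge1$ and $B=\{z\in\mathcal K:\phi(z)=1\}$.

The convex set $\{z\in\mathcal K:\psi(z)\le1\}$ contains $0$, $B$ and $x$. It therefore contains the two pyramids with base $B$ and apexes $0$ and $x$. They lie on opposite sides of the hyperplane $\phi=1$, and their volumes are $\mu(\phi)$ and $(c-1)\mu(\phi)$. Hence $\mu(\psi)\ge c\,\mu(\phi)$. ∎

## 4. Reordered Alternating Iterations

Let $k\ge2$, and regard a permutation of $1,\dots,k$ as a word $\sigma=\sigma_1\cdots\sigma_k$. A *cyclic ascent* of $\sigma$ is an index $j\in\{1,\dots,k\}$ with $\sigma_j<\sigma_{j+1}$, where $\sigma_{k+1}=\sigma_1$. The number $a$ of cyclic ascents lies between $1$ and $k-1$. It equals $1$ exactly for the cyclic shifts of the reversed order $k\cdots21$. Put

$$\gamma(k,a,r)=\min\{k,(a+1)r\}-a.$$

**Theorem 4.1.** *Let $A=U_i-V_i$ $(1\le i\le k)$ be proper G-regular splittings of a group monotone matrix of rank $r\ge1$, and let $H=T_1\cdots T_k$. If the permutation $\sigma$ has $a$ cyclic ascents, then*

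$$\rho(H_\sigma)\ge\rho(H)^{\gamma(k,a,r)}.$$

*Proof.* Write $\rho=\rho(H)$. We may assume that $0<\rho<1$. By (3) and Theorem 3.2, $\rho(H_\sigma)\ge\rho^{k-a}$. It remains to prove that $\rho(H_\sigma)\ge\rho^{(a+1)r-a}$.

*Step 1: a decreasing sequence of functionals.* By Theorem 2.1, there is a nonzero $y\ge0$ with $y^tH=\rho y^t$. Extend the indices by $T_{j+k}=T_j$, and define

$$\phi_0(x)=y^tx,\qquad\phi_j(x)=y^tT_1\cdots T_jx\quad(j\ge1).$$

These functionals have non-negative coefficients, and

$$\phi_{j+k}=\rho\,\phi_j,\qquad\phi_j(x)=\phi_{j-1}(T_jx). \tag{4}$$

By Lemma 3.1(a), $\phi_0\ge\phi_1\ge\phi_2\ge\cdots\ge0$ on $\mathcal C$.

Let $\mathcal C_+=\{x\in\mathcal C:\phi_0(x)>0\}$. This set is nonempty, for otherwise $y^tA^\#=0$ and $\rho y^t=y^tA^\#AH=0$. For $x\in\mathcal C_+$ and $j\ge1$, we have

$$\phi_j(x)\ge\phi_{jk}(x)=\rho^j\phi_0(x)>0,\qquad\phi_0(T_jx)\ge\phi_{j-1}(T_jx)=\phi_j(x)>0.$$

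Thus every $\phi_j$ is positive on $\mathcal C_+$, and every $T_j$ maps $\mathcal C_+$ into itself.

*Step 2: one sweep in the new order.* Put $\sigma_0=\sigma_k$ and $s_1=\sigma_k$. For $1\le j\le k$, let $s_{j+1}$ be the least integer greater than $s_j$ that is congruent to $\sigma_{k-j}$ modulo $k$. Then $s_1,\dots,s_k$ represent all residues modulo $k$.

In passing from $s_j$ to $s_{j+1}$, we enter the next block of $k$ integers exactly when $\sigma_{k-j}<\sigma_{k-j+1}$. Consequently,

$$s_{k+1}=s_1+ak. \tag{5}$$

Take any $x_0\in\mathcal C_+$, and set $x_j=T_{s_j}x_{j-1}$ for $1\le j\le k$. All these vectors lie in $\mathcal C_+$, and $x_k=H_\sigma x_0$.

*Step 3: volumes.* Let $\mathcal K$ be the convex cone generated by $x_1,\dots,x_k$. It lies in $R(A)$, so its dimension $d$ satisfies $1\le d\le r$. Also $\mathcal K\setminus\{0\}\subseteq\mathcal C_+$, so Lemma 3.3 applies to the functionals $\phi_j$.

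The numbers $\mu_j=\mu(\phi_j)$ satisfy $\mu_{j+k}=\rho^{-d}\mu_j$. Hence the ratios $\mu_j/\mu_{j-1}$ have period $k$, and their product over a period is $\rho^{-d}$. By (4), (5) and Lemma 3.3,

$$
\begin{aligned}
\frac{\phi_{s_1}(x_0)}{\rho^a\,\phi_{s_1}(x_k)}
&=\prod_{j=1}^k\frac{\phi_{s_j}(x_{j-1})}{\phi_{s_{j+1}}(x_j)}
=\prod_{j=1}^k\frac{\phi_{s_j-1}(x_j)}{\phi_{s_{j+1}}(x_j)}\\
&\le\prod_{j=1}^k\frac{\mu_{s_{j+1}}}{\mu_{s_j-1}}
=\frac{\mu_{s_{k+1}}}{\mu_{s_1}}\prod_{j=1}^k\frac{\mu_{s_j}}{\mu_{s_j-1}}
=\rho^{-ad}\rho^{-d}.
\end{aligned}
$$

Since $d\le r$ and $\rho\le1$, we conclude that

$$\phi_{s_1}(H_\sigma x_0)\ge\rho^{(a+1)r-a}\,\phi_{s_1}(x_0)\qquad\text{for every }x_0\in\mathcal C_+.$$

The set $\mathcal C_+$ is invariant under $H_\sigma$, so this inequality can be iterated. Gelfand's formula then gives $\rho(H_\sigma)\ge\rho^{(a+1)r-a}$. ∎

The next result shows that there is no better bound in terms of $k$, $a$, $r$ and $\rho(H)$.

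**Theorem 4.2.** *Let $1\le a\le k-1$, $n\ge r\ge1$, $0<p<1$ and $\varepsilon>0$. There are a group monotone $n\times n$ matrix of rank $r$, $k$ proper G-regular splittings of it, and a permutation $\sigma$ with $a$ cyclic ascents, such that*

$$\rho(T_1\cdots T_k)=p,\qquad\rho(H_\sigma)<p^{\gamma(k,a,r)}+\varepsilon.$$

*Proof.* By Lemma 2.5, we may take $n=r$. Let $A=A_{r,q}$ and $\lambda=(1-q)\theta/(1-\theta)$, where $q,\theta\in(0,1)$ will be chosen at the end.

*Step 1: the splittings.* For $1\le j\le r$, define splittings $A=U-V$ of two *types*:

$$\text{type }2j-1:\ \ Vf=\lambda f(j)\,e_j,\qquad\qquad\text{type }2j:\ \ Vf=f(j+1)\,e_j.$$

In the first case, $U$ arises from $A$ by increasing a diagonal entry. In the second, it arises by replacing row $j$ of $P$ with zero. Both splittings are regular by Theorem 2.2.

Let $g_j=(1-q)A^{-1}e_j$. Then $g_j(s)=1$ for $1\le s\le j$, and $g_j(s)=q$ for $j<s\le r+1$. Hence $Ug_j=(1-q+\lambda)e_j$ for type $2j-1$, and $Ug_j=e_j$ for type $2j$. The two iteration matrices are therefore

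$$f\mapsto\theta f(j)\,g_j\qquad\text{and}\qquad f\mapsto f(j+1)\,g_j.$$

They have rank one. Consider a product of such matrices whose types, from left to right, are $\tau_1,\dots,\tau_k$, and suppose that $h$ of these types are odd. Its spectral radius equals its trace, which is

$$\theta^h\prod_{i=1}^k g_{\lceil\tau_{i+1}/2\rceil}\big(\lfloor\tau_i/2\rfloor+1\big),\qquad\tau_{k+1}=\tau_1.$$

The $i$th factor is $q$ if $\tau_i>\tau_{i+1}$ or if $\tau_i=\tau_{i+1}$ is even. Otherwise it is $1$. So, if no even type is repeated, the spectral radius is

$$\theta^h\,q^{\#\{i\,:\,\tau_i>\tau_{i+1}\}}. \tag{6}$$

*Step 2: the order.* Put $k'=\min\{k,(a+1)r\}$, so that $a+1\le k'\le2r+(a-1)r$. We can therefore choose $a$ strictly decreasing lists of types, of total length $k'$, such that:

- every list ends with type $1$;
- the first list has at least two entries;
- the other lists contain only odd types.

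Append $k-k'$ further entries $1$ to the last list, and concatenate the lists into $\tau_1,\dots,\tau_k$. No even type is repeated, and $\tau_i>\tau_{i+1}$ holds for exactly $k'-a=\gamma(k,a,r)$ indices $i$.

Number the $k$ positions by $1,\dots,k$ in order of increasing type. Among equal types, number earlier lists first, and within one list number later positions first. Let $\sigma_i$ be the number given to position $i$, and let the splitting with index $\sigma_i$ have type $\tau_i$.

The permutation $\sigma$ decreases within each list, and it increases from the end of each list to the start of the next. It also increases from position $k$ to position $1$, because $\tau_k=1<\tau_1$. Thus $\sigma$ has exactly $a$ cyclic ascents.

*Step 3: the parameters.* The types in $T_1\cdots T_k$ are non-decreasing and not all equal. By (6),

$$\rho(T_1\cdots T_k)=\theta^hq,\qquad\rho(H_\sigma)=\theta^hq^{\gamma(k,a,r)}.$$

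Take $q=p\,\theta^{-h}$, with $\theta$ sufficiently close to $1$. ∎

**Corollary 4.1.** *Consider $k\ge2$ proper G-regular splittings of a group monotone matrix of rank $r\ge1$, and let $H=T_1\cdots T_k$.*

*(a) With $\Gamma=\min\{k-1,\ k+1-\lceil k/r\rceil\}$, every permutation $\sigma$ satisfies*

$$\rho(H)^{\Gamma}\le\rho(H_\sigma)\le\rho(H)^{1/\Gamma}.$$

*(b) With $\Delta=\min\{k,2r\}-1$,*

$$\rho(H)^{\Delta}\le\rho(T_k\cdots T_1)\le\rho(H)^{1/\Delta}.$$

*Neither constant can be decreased, for any $k$ and $r$.*

*Proof.* Put $m=\max\{2,\lceil k/r\rceil\}$. If $a\ge m-1$, then $\gamma(k,a,r)=k-a$. If $1\le a<m-1$, then $(a+1)r<k$, and so $\gamma(k,a+1,r)\ge\gamma(k,a,r)$. The maximum over $a$ is therefore $k+1-m=\Gamma$. Also $\gamma(k,1,r)=\Delta$.

The lower bounds now follow from Theorem 4.1, and the upper bounds follow by exchanging the two orders. Theorem 4.2 gives sharpness. For (b), note that cyclic shifts of a product have the same spectral radius. ∎

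For nonsingular matrices, part (b) gives the following.

**Corollary 4.2.** *For any number $k$ of regular splittings of a monotone matrix of order $n$,*

$$\rho(U_k^{-1}V_k\cdots U_1^{-1}V_1)\ge\rho(U_1^{-1}V_1\cdots U_k^{-1}V_k)^{2n-1}.$$

*The exponent is best possible when $k\ge2n$, even for $M$-matrices.*

We now leave the rank free and show that Theorem 3.2 has a converse. The main step is to attain all its inequalities for a fixed $u$ at once. The splittings below carry out the usual greedy matching of one word inside another; see [6] for that procedure as a weighted automaton.

**Lemma 4.3.** *Let $u$ be a word of length $\ell$, and let $0<q<1$. There are $k$ regular splittings of $A_{\ell,q}$ such that, for every word $w$,*

$$\rho(H_w)=q^{\kappa(w,u)},\qquad\text{where }q^\infty=0.$$

*Proof.* Extend $u$ periodically to $(u_s)_{s\in\mathbb Z}$. Let $D_i$ be the diagonal matrix with entry $1$ at the positions $s$ where $u_s=i$, and $0$ elsewhere. Put

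$$V_i=D_iP,\qquad U_i=I-(I-D_i)P.$$

These splittings are regular by Theorem 2.2. If $i$ does not occur in $u$, then $T_i=0$. This settles the case $\kappa(w,u)=\infty$.

Now suppose that all letters of $w$ occur in $u$. Let $\eta_w(s)$ be the least $s'>s$ with $w\preceq u_su_{s+1}\cdots u_{s'-1}$. The map $\eta_w$ is non-decreasing and commutes with translation by $\ell$. For two such words, $\eta_{ww'}=\eta_{w'}\circ\eta_w$.

The equation $U_ig=V_if$ says that $g(s)=f(s+1)$ if $u_s=i$, and that $g(s)=g(s+1)$ otherwise. Thus $T_if=f\circ\eta_i$ for each letter $i$ of $u$. By induction, $H_w^mf=f\circ\eta_{w^m}$.

With $\nu_m$ as in Definition 3.1, we have $(\nu_m-1)\ell<\eta_{w^m}(1)-1\le\nu_m\ell$. It follows that

$$|\eta_{w^m}(s)-\nu_m\ell|\le2\ell\qquad(1\le s\le\ell).$$

For the positive vector $f(s)=q^{s/\ell}$, every coordinate of $H_w^mf$ therefore lies between $q^{\nu_m+2}$ and $q^{\nu_m-2}$. Take $m$th roots and let $m\to\infty$. ∎

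**Theorem 4.4.** *Let $W$ be a finite nonempty set of words in $1,\dots,k$, and let $p_w\in[0,1)$ for $w\in W$. The following are equivalent.*

*(a) Some $k$ proper G-regular splittings of a group monotone matrix satisfy $\rho(H_w)=p_w$ for all $w\in W$.*

*(b) $p_w\ge p_u^{\kappa(w,u)}$ for all $w,u\in W$ with $\kappa(w,u)<\infty$.*

*When these hold, the matrix in (a) can be chosen to be a nonsingular $M$-matrix. It can also be chosen to be singular.*

*Proof.* Theorem 3.2 shows that (a) implies (b).

Assume (b). For each $u\in W$ with $p_u>0$, take the matrix and splittings of Lemma 4.3 with $q=p_u$. If $p_u=0$, take the $1\times1$ matrices $A=U_i=1$ and $V_i=0$. The direct sum over $u\in W$ is a nonsingular $M$-matrix with $k$ regular splittings, and

$$\rho(H_w)=\max\{p_u^{\kappa(w,u)}:\ u\in W,\ \kappa(w,u)<\infty\}\qquad(w\in W).$$

Each term is at most $p_w$ by (b), and the term with $u=w$ equals $p_w$. This proves (a). Lemma 2.5 gives a singular example. ∎

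Up to cyclic shifts, three splittings give eight schemes without a repeated step. Their possible spectral radii are as follows.

**Corollary 4.3.** *Numbers $p_1,p_2,p_3,p_{12},p_{13},p_{23},p_{123},p_{321}$ in $[0,1)$ are the spectral radii of the corresponding schemes, for three proper G-regular splittings of some group monotone matrix, if and only if*

$$\max\{p_{123},p_{321}\}\le p_{ij}\le\min\{p_i,p_j\}\qquad(1\le i<j\le3)$$

*and*

$$p_{123}^2\le p_{321}\le p_{123}^{1/2}.$$

*Proof.* Apply (3), relabelling the letters where necessary. It gives $\kappa(321,123)=\kappa(123,321)=2$, and every other finite value of $\kappa$ on these eight words is $1$. Now use Theorem 4.4. ∎

In particular, the range and null space condition in [7, Theorem 4.3] can be dropped. For these splittings, the spectral radius of either three-step scheme is also at most that of each two-step scheme, with no further assumption.

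## 5. Numerical Examples

The first example attains the three-step bound.

**Example 5.1.** For $0<q<1$, let

$$A=\begin{bmatrix}1&-1&0\\0&1&-1\\-q&0&1\end{bmatrix},\qquad V_1=E_{12},\quad V_2=E_{23},\quad V_3=qE_{31},\qquad U_i=A+V_i.$$

This is Lemma 4.3 with $u=123$. Each splitting is a Gauss–Seidel splitting for a suitable numbering of the unknowns, and

$$T_1=\begin{bmatrix}0&1&0\\0&q&0\\0&q&0\end{bmatrix},\quad T_2=\begin{bmatrix}0&0&1\\0&0&1\\0&0&q\end{bmatrix},\quad T_3=\begin{bmatrix}q&0&0\\q&0&0\\q&0&0\end{bmatrix}.$$

Here $\rho(T_1T_2T_3)=\rho(T_i)=q$ and $\rho(T_3T_2T_1)=q^2$. In one order, three steps contract no more than a single step does. In the other order, the rate doubles.

In the next example, the matrix is singular and the reversal bound $2r-1=3$ is nearly attained.

**Example 5.2.** Let

$$A=\frac12\begin{bmatrix}2&-1&-1\\-1&1&1\\-1&1&1\end{bmatrix},\qquad A^\#=\begin{bmatrix}2&1&1\\1&1&1\\1&1&1\end{bmatrix}\ge0.$$

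Put $U_i=A+V_i$, where

$$V_1=50E_{11},\quad V_2=\tfrac12(E_{12}+E_{13}),\quad V_3=25(E_{22}+E_{23}+E_{32}+E_{33}),\quad V_4=\tfrac12(E_{21}+E_{31}).$$

These are the four types from the proof of Theorem 4.2, with $r=2$, $q=1/2$ and $\theta=100/101$. They have been transferred by Lemma 2.5, using

$$F=\begin{bmatrix}1&0\\0&1\\0&1\end{bmatrix},\qquad G=\begin{bmatrix}1&0&0\\0&\frac12&\frac12\end{bmatrix}.$$

By (6), $\rho(H_{1234})=\theta^2/2\approx0.4901$ and $\rho(H_{4321})=\theta^2/8\approx0.1225$. The lower bound in Corollary 4.1(b) is $\rho(H_{1234})^3\approx0.1178$.

Proper G-weak regular splittings of a group monotone matrix suffice for convergence of the three-step scheme [7, Theorem 4.1]. The last example shows that they do not suffice for any bound on the effect of the order, even in rank two.

**Example 5.3.** For $0<c<1$, let

$$A^{-1}=\begin{bmatrix}2-c&1\\1&2-c\end{bmatrix},\qquad T_1=cE_{11},\quad T_2=cE_{12},\quad T_3=cE_{21}.$$

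Put $U_i=A(I-T_i)^{-1}$ and $V_i=U_i-A$, so that $U_i^{-1}V_i=T_i\ge0$. The entries of $T_iA^{-1}$ are at most $c(2-c)<1$, and hence $U_i^{-1}=A^{-1}-T_iA^{-1}\ge0$. All three splittings are therefore weak regular. However,

$$\rho(T_1T_2T_3)=c^3,\qquad T_3T_2T_1=0.$$

One order solves the system in a single sweep, while the other becomes arbitrarily slow as $c\to1$.

## 6. Conclusion

For proper G-regular splittings of a group monotone matrix, we have found the exact worst-case effect of reordering or reversing an alternating scheme, in terms of the number of steps and the rank. When the rank is unrestricted, the inequalities of Theorem 3.2 are the only constraints on the spectral radii of finitely many schemes. Any further comparison of these spectral radii must therefore use additional information about the matrix or its splittings.

Two finer questions remain. Theorem 4.2 proves sharpness over all permutations with a given number of cyclic ascents, but it does not give the best exponent for each individual permutation at a given rank. We also do not know the analogue of Theorem 4.4 at a fixed rank, where Theorem 4.1 shows that additional inequalities appear.
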